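# A Short Proof of a Corrected Sample Complexity Bound for Monitored MBIE-EB

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning agents do not always see their rewards. Monitored Markov decision processes (Mon-MDPs) model this, and Kazemipour et al. (2025) stated the first sample complexity bound for them, for the algorithm Monitored MBIE-EB. We revisit that theorem, with three results. First, we give a short, self-contained analysis of the unmodified algorithm, based on one deterministic lemma and one counting argument. Second, our bound grows like $\varepsilon^{-2}$ rather than $\varepsilon^{-3}$. It yields the published statement, with all of its parameter orders, whenever $\varepsilon$ is below an explicit threshold that depends on the Mon-MDP. Third, some restriction is unavoidable: as a bound uniform over all $\varepsilon$ and all Mon-MDPs, the published statement is false.

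## 1. Introduction

An agent that learns from rewards must first get to see them. In a Mon-MDP (Parisi et al., 2024a), a second process, the monitor, decides which rewards are shown. The first algorithms for this setting had only asymptotic guarantees (Parisi et al., 2024a;b). Kazemipour et al. (2025) then proposed Monitored MBIE-EB, which spends some episodes seeking out rewards and the rest optimizing. Their Theorem 3.1 bounds the number of timesteps at which it is more than $\varepsilon$ from minimax-optimal.

Their proof, the only one we know of, adapts the analysis of Strehl & Littman (2008) once for each kind of episode. It uses simulation lemmas, two sample-size calculations and two optimism arguments, and it leaves the counting of mistakes to that earlier paper.

In this paper, we replace this machinery with one inequality, applied twice, and one use of Markov's inequality. Beyond the Bellman equations, we cite only three textbook tail bounds.

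We do not prove the published theorem for every $\varepsilon$, because in that generality it is false (Proposition 3.3). We prove a bound for all $\varepsilon\le 1$ that has one extra parameter, measuring how hard it is to reach the places where rewards are shown (Theorem 3.1). No algorithm can avoid such a parameter. Below an explicit threshold on $\varepsilon$, our bound implies the published one (Corollary 3.2).

## 2. Preliminaries

Sample complexity in the sense used here goes back to Kakade (2003), and Strehl & Littman (2008) bounded it for MBIE-EB in ordinary MDPs. Our proof borrows several later ideas. Azar et al. (2017) apply concentration to the fixed optimal value function and treat the remainder as a lower-order term. Talebi & Maillard (2018) and Ménard et al. (2021) move expectations between empirical and true transitions using the variational formula for relative entropy, which they convert into variance bounds. We keep it in exponential form, a device familiar from risk-sensitive control (Howard & Matheson, 1972). Kaufmann et al. (2021) analyze exploration driven by count bonuses alone, and Jin et al. (2020) use indicator rewards to obtain coverage. Discarding small error terms before summing them is a form of the clipping of Simchowitz & Jamieson (2019).

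### 2.1. Monitored Markov Decision Processes

A *pair* $x=(s,a)\in\mathcal S\times\mathcal A$ consists of a joint state and a joint action. It has an environment part $x^{\rm e}$ and a monitor part $x^{\rm m}$. Playing $x$ produces the following, independently of the past:

- a next state with law $p(\cdot\mid x)$;
- a monitor reward in $[-1,1]$ with mean $r^{\rm m}(x^{\rm m})$;
- with probability $q(x)$ the environment reward, and otherwise the symbol $\bot$. When shown, this reward lies in $[-1,1]$ and has mean $r^{\rm e}(x^{\rm e})$.

Let $\rho$ be the least non-zero value of $q$, or $1$ if there is none. With discount factor $\gamma$, write
$$h=\frac1{1-\gamma},\qquad d=|\mathcal S||\mathcal A|,\qquad pV(x)=\sum_{s'}p(s'\mid x)V(s').$$

Each episode starts from a distribution $\nu$. Whatever the actions, it reaches a terminal state $\dagger\notin\mathcal S$ within $H$ steps, and all value functions vanish at $\dagger$. Consequently *no pair occurs twice in an episode*, since a loop could be repeated beyond $H$ steps.

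Kazemipour et al. call $H$ the maximum episode length, but their theorem does not specify how episodes end. Appendix C treats the alternative in which a time limit interrupts a continuing task.

### 2.2. Learning Objective and Reachability

A pair $y$ is *revealing* if $q(y)>0$ and some policy plays it with positive probability. An environment pair is *observable* if it equals $y^{\rm e}$ for some revealing $y$. The worst-case reward $r_\downarrow$ is $r^{\rm e}+r^{\rm m}$, with $r^{\rm e}$ replaced by $-1$ on environment pairs that are not observable. Its value functions are $V^\pi_\downarrow$ and $V^*_\downarrow$. Timestep $t$ is a *mistake* if the agent's policy $\pi_t$ satisfies
$$V_\downarrow^{\pi_t}(S_t)<V^*_\downarrow(S_t)-\varepsilon .$$

Let $V_y\in[0,h]$ be the optimal value function for the reward $\mathbf 1\{x=y\}$. Its average $\nu V_y$ under $\nu$ is the best discounted probability of playing $y$ in an episode.

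Call an observable environment pair *sometimes hidden* if $q<1$ at some joint pair containing it. For each such environment pair, choose a revealing pair $y$ containing it with the largest $\nu V_y$. Let $\mathcal Y$ be the set of chosen pairs, and define the *reachability*
$$\mu=\min\big(\{1\}\cup\{\nu V_y:y\in\mathcal Y\}\big).$$
It is positive in every Mon-MDP with $\gamma>0$; if $\gamma=0$ we assume that it is. In an ordinary MDP, $\mu=\rho=1$.

## 3. Analysis of Monitored Model-Based Interval Estimation

### 3.1. Monitored MBIE-EB

We recall the algorithm of Kazemipour et al. (2025). Let $N(x)$ and $N(x^{\rm m})$ count plays, and let $N(x^{\rm e})$ count shown rewards. Let $\bar P,\bar R^{\rm m},\bar R^{\rm e}$ be the empirical transitions and mean rewards. All of these are evaluated at the start of the current episode. The parameters are
$$L_1=\ln\frac{10dm_1}{3\delta},\qquad \beta^{\text{KL-UCB}}=L_1,\qquad \beta^{\rm obs}=h\sqrt{L_1/2},$$
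$$L_2=\ln\frac{5dm_2}{\delta},\qquad \beta^{\rm e}=\beta^{\rm m}=\sqrt{2L_2},\qquad \beta=2\gamma h\sqrt{2L_2},$$
together with the constant schedule $\kappa^*=m_3$.

Under this schedule the first $m_3+1$ episodes are *observe* episodes. With the KL-UCB term written in closed form, they use the reward
$$\widetilde R(x)=\big(1-e^{-L_1/N(x)}\big)\mathbf 1\{N(x^{\rm e})=0\}+\frac{\beta^{\rm obs}}{\sqrt{N(x)}} .$$
All later episodes are *optimize* episodes, which use
$$\widetilde R(x)=\bar R^{\rm m}(x^{\rm m})+\frac{\beta^{\rm m}}{\sqrt{N(x^{\rm m})}}+\frac{\beta}{\sqrt{N(x)}}+\begin{cases}\bar R^{\rm e}(x^{\rm e})+\beta^{\rm e}/\sqrt{N(x^{\rm e})},&N(x^{\rm e})>0,\\-1,&N(x^{\rm e})=0.\end{cases}$$
Before each episode the agent solves
$$\widetilde Q(x)=\widetilde R(x)+\gamma\bar P\widetilde V(x)\quad\text{if }N(x)\ge1,\qquad \widetilde V(s)=\max_a\widetilde Q(s,a).$$
Unvisited pairs keep the optimistic initial value $\widetilde Q(x)=2h$. The agent then follows one greedy policy for the whole episode.

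### 3.2. Ideas of the Proof

**First Idea: An Exponential Potential Instead of a Simulation Lemma.** The difference $\widetilde V-V^*$ obeys a recursion under the empirical transitions. An exponential of it obeys almost the same recursion under the true transitions. Unrolling this bounds the loss of the greedy policy by the uncertainty it meets.

**Second Idea: Observing Is Optimizing.** While a pair $y$ has few visits, the observe reward is an optimistic estimate of a small reward for playing $y$. The same loss bound therefore covers both kinds of episodes.

**Third Idea: One Budget for the Whole Run.** The total uncertainty that the agent can meet, above a small threshold, has a deterministic bound. Every episode that needs counting spends a fixed amount of this budget in expectation.

### 3.3. Theoretical Guarantees

Theorem 3.1 of Kazemipour et al. (2025) asserts that there are
$$m_1=\widetilde{\mathcal O}\Big(\frac{|\mathcal S|h^4}{\varepsilon^2}\Big),\qquad m_2=\widetilde{\mathcal O}\Big(\frac{h^4}{\rho\varepsilon^2}\Big),\qquad m_3=\widetilde{\mathcal O}\Big(\frac{|\mathcal S|^2|\mathcal A|h^5}{\varepsilon^3}\Big)\tag{1}$$
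for which, with probability at least $1-\delta$, the number of mistakes is
$$\widetilde{\mathcal O}\Big(\frac{|\mathcal S||\mathcal A|Hh^5}{\rho\,\varepsilon^3}\Big).\tag{2}$$
Throughout, $\widetilde{\mathcal O}$ hides absolute constants and factors polylogarithmic in the parameters.

**Theorem 3.1.** *Let $\varepsilon,\delta\in(0,1]$, $m_1\ge1$ and $m_2\ge4\cdot10^5h^4/\varepsilon^2$. There is an integer*
$$m_3=\widetilde{\mathcal O}\left(\frac{|\mathcal S||\mathcal A|h^3}{\mu^2\rho\,\varepsilon^2}+\frac{|\mathcal S|^2|\mathcal A|h^2}{\mu\sqrt\rho\,\varepsilon}\right)\tag{3}$$
*such that, with probability at least $1-\delta$, Monitored MBIE-EB makes at most $2Hm_3$ mistakes.*

The proof is in Appendix B.

**Corollary 3.2.** *The published statement (1)–(2) holds whenever*
$$\varepsilon\le\varepsilon_0:=\min\Big\{1,\ \mu^2\rho h^2,\ \big(\mu\sqrt\rho\,h^3/|\mathcal S|\big)^{1/2}\Big\}.$$

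*Proof.* The smallest $m_1$ and $m_2$ allowed in Theorem 3.1 satisfy (1). For $\varepsilon\le\varepsilon_0$, both terms in (3) are at most $|\mathcal S||\mathcal A|h^5/\varepsilon^3$. So $m_3$ satisfies (1) and $2Hm_3$ satisfies (2). Since $\mu^{-2}\le h^2/\varepsilon$, the logarithms of $1/\mu$ are absorbed too. ∎

For example, at $\gamma=0.99$ we have $\varepsilon_0=1$ as long as $\mu^2\rho\ge10^{-4}$ and $|\mathcal S|\le10^4$. The next result, proved in Appendix D, shows that the threshold cannot simply be dropped.

**Proposition 3.3.** *Fix $\gamma=\varepsilon=1/2$ and $\delta=1/5$, and consider Mon-MDPs with $H=1$ and $|\mathcal S|,|\mathcal A|\le2$.*

*(a) There is a family with $\mu=1$ and $\rho\to0$ on which, for any $m_1,m_2,m_3$ of the orders (1), Monitored MBIE-EB makes infinitely many mistakes with probability tending to one.*

*(b) For every integer $K\ge1$ and every agent that is not told the environment rewards, there is a Mon-MDP with $\rho=1$ and $\mu=1/(4K)$ on which the agent makes at least $K$ mistakes with probability at least $1/4$.*

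The two parts match two gaps in the published proof. Its optimism step treats a reward not yet observed as never observable. Its sample-size step asks for no environment-reward samples at a pair with $q(x)=0$, although that reward may be observable through another pair.

## 4. Discussion

Three limitations remain. First, our bound scales as $\mu^{-2}$, while Proposition 3.3(b) forces only $\mu^{-1}$. Second, we do not claim that the lower-order $|\mathcal S|^2$ term in (3), and hence the last condition in $\varepsilon_0$, is necessary. The published argument itself reaches (2) only when $1/\rho$ dominates $|\mathcal S|$, and otherwise has $|\mathcal S|^2$ in its leading term. Finally, choosing $m_3$ requires lower bounds on both $\rho$ and $\mu$.

## 5. Conclusion

One potential inequality and one counting argument suffice to analyze Monitored MBIE-EB. The published guarantee holds below an explicit accuracy threshold. In general, the length of the observe phase must reflect how rarely rewards are shown and how hard it is to reach the pairs that show them.

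## A. Auxiliary Propositions

We use three standard tail bounds.

**Hoeffding's inequality, martingale form** (Hoeffding, 1963). Let $Z_1,Z_2,\dots$ lie in a fixed interval of length $\lambda$, each with conditional mean $z$ given its predecessors. Then their averages satisfy $\mathbb P(|\bar Z_n-z|>u)\le2e^{-2nu^2/\lambda^2}$. Summing over $n$ gives, for $\ell,\theta>0$,
$$\mathbb P\Big(\exists n\ge1:\ |\bar Z_n-z|>\lambda\sqrt{\tfrac{\ell}{2n}}+\theta\Big)\le\sum_{n\ge1}2e^{-\ell-2n\theta^2/\lambda^2}\le\frac{\lambda^2}{\theta^2}e^{-\ell}.\tag{4}$$

**Method of types** (Cover & Thomas, 2006, Theorem 11.2.1). The empirical law $\bar P_n$ of $n$ independent draws from a law $p$ on $k$ points satisfies
$$\mathbb P\big(\mathrm{KL}(\bar P_n\|p)>u\big)\le(n+1)^ke^{-nu}.\tag{5}$$

**Chernoff's bound** (Mitzenmacher & Upfal, 2005, Theorem 4.5). A binomial variable with mean $u$ is below $u/2$ with probability at most $e^{-u/8}$.

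We also use the variational inequality
$$\bar Pf\le\ln(pe^f)+\mathrm{KL}(\bar P\|p),\tag{6}$$
which is Jensen's inequality applied to $\bar Pf-\mathrm{KL}(\bar P\|p)=\sum_{s}\bar P(s)\ln\frac{p(s)e^{f(s)}}{\bar P(s)}$.

## B. Proof of Theorem 3.1

The proof has five steps:

1. The estimates are accurate.
2. The loss of a greedy policy is bounded by the uncertainty it meets.
3. Few episodes meet much uncertainty.
4. Observe episodes sample every pair in $\mathcal Y$.
5. Optimize episodes make few mistakes.

Fix a per-step accuracy $\theta$, a logarithmic factor $L$, a target number of visits $m$, a small reward $c$ and an uncertainty threshold $\alpha$:
$$\theta=\frac{\varepsilon}{120h},\quad L=L_2+\ln\frac d{\mu^2},\quad m=\Big\lceil\frac{4L}{\rho\theta^2}\Big\rceil,\quad c=\frac h{3\sqrt m},\quad \alpha=\frac{c\mu}{20}.$$
Then $1/\alpha=\widetilde{\mathcal O}\big(1/(\mu\sqrt\rho\,\varepsilon)\big)$. Since $L_1,L\ge1$ and $c\le\varepsilon/(720\sqrt L)$,
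$$c\le\frac{\beta^{\rm obs}}{2\sqrt m},\qquad ch\sqrt{L/2}\le\frac{\beta^{\rm obs}}2,\qquad \alpha\le\frac\varepsilon{18}.\tag{7}$$

Let
$$b=\beta+\beta^{\rm e}+\beta^{\rm m}+\beta^{\rm obs}+\sqrt{L_1}=\widetilde{\mathcal O}(h),\qquad B=h(4+b)=\widetilde{\mathcal O}(h^2).$$
In every episode $|\widetilde R|\le2+b$, so $|\widetilde Q|\le B-2h$.

Define the *uncertainty* of a pair with count $n$ by $g(0)=B$ and
$$g(n)=\min\Big\{B,\ \frac{2b}{\sqrt n}+B\psi(n)\Big\},\qquad \psi(n)=\frac{(|\mathcal S|+3)\ln(n+1)+L}{n}.$$
For an episode with counts $N$ and policy $\pi$, let
$$\Gamma(s)=\mathbb E\Big[\sum_{j\ge0}\gamma^jg(N(X_j))\Big],$$
where $X_0,X_1,\dots$ are the pairs that $\pi$ plays from $s$, under the true transitions, until termination.

### B.1. Accuracy of the Estimates

**Lemma B.1.** *With probability at least $1-4\delta/5$, the following hold for all pairs and all episodes, where $n\ge1$ is the number of samples behind the estimate in question.*

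- *(E1) $|\bar R^{\rm e}-r^{\rm e}|\le\frac{\beta^{\rm e}}{\sqrt n}+\theta$, $\ |\bar R^{\rm m}-r^{\rm m}|\le\frac{\beta^{\rm m}}{\sqrt n}+\theta$, and $|\gamma(\bar P-p)V^*_\downarrow|\le\frac\beta{\sqrt n}+\theta$.*
- *(E2) $|\gamma(\bar P-p)V_y|\le h\sqrt{\frac L{2n}}+\frac\mu{24h}$ for all $y\in\mathcal Y$.*
- *(E3) $\mathrm{KL}(\bar P(\cdot\mid x)\,\|\,p(\cdot\mid x))\le\psi(n)$.*
- *(E4) If $y\in\mathcal Y$ and $N(y)\ge m$, then $N(y^{\rm e})\ge\rho m/2$.*

*Proof.* Regard the outcomes of each pair as an i.i.d. list drawn in advance. The successive rewards recorded for a given $x^{\rm e}$ or $x^{\rm m}$ have a constant conditional mean; if such a sequence ends, pad it with that mean. Each item fails with probability at most $\delta/5$:

- For (E1), apply (4) with $\ell=L_2$ and $\lambda=2,\,2,\,4\gamma h$. The total is at most $de^{-L_2}\cdot24h^2/\theta^2\le\delta/5$.
- For (E2), apply (4) with $\ell=L$, $\lambda=h$ and slack $\mu/(24h)$. The total is at most $d^2e^{-L}\cdot576h^4/\mu^2\le\delta/5$.
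- For (E3), apply (5) with $k=|\mathcal S|+1$. The total is at most $de^{-L}\sum_{n\ge1}(n+1)^{-2}\le\delta/5$.
- For (E4), apply Chernoff's bound to the first $m$ outcomes of each $y$. The total is at most $de^{-\rho m/8}\le de^{-L}\le\delta/5$. ∎

### B.2. The Loss of a Greedy Policy

**Lemma B.2.** *Fix an episode of either kind in which (E3) holds, and let $\pi$ be its policy. Let $r$ be any reward function with values in $[-2,2]$, and let $Q^*,V^*,V^\pi$ be its value functions under $p$. Suppose that $\eta\ge0$ and that, at every visited pair,*
$$\xi(x):=\widetilde R(x)-r(x)+\gamma(\bar P-p)V^*(x)\in\Big[-\eta,\ \eta+\frac{2b}{\sqrt{N(x)}}\Big].$$
*Then $V^*-V^\pi\le12h\eta+9\Gamma$.*

*Proof.* Let $D=\widetilde Q-Q^*$ and $\Delta=\widetilde V-V^*$. Both take values in $[-B,B]$. At unvisited pairs $D\ge0$. At visited pairs, subtracting the Bellman equations gives
$$D=\xi+\gamma\bar P\Delta.\tag{8}$$
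Let $\Delta_{\min}\le0$ be the minimum of $\Delta$ over $\mathcal S\cup\{\dagger\}$. Since $\Delta(s)\ge\min_aD(s,a)$, we get $\Delta_{\min}\ge-\eta+\gamma\Delta_{\min}$. Hence $\Delta\ge-h\eta$.

Now let $\phi(z)=B(e^{z/B}-1)$. This function is increasing and convex, with $\phi(z)\ge z$ and $\phi(\gamma z)\le\gamma\phi(z)$. On $[-B,B]$ its slope lies in $[1/3,3]$ and its values lie in $[-B,2B]$. We claim that every pair satisfies
$$\phi(D(x))\le\gamma\,p\phi(\Delta)(x)+3\eta+3g(N(x)).\tag{9}$$
If $g(N(x))=B$, this follows from the range of $\phi$. Otherwise $x$ is visited. Put $z=B\ln\big(pe^{\gamma\Delta/B}(x)\big)\in[-B,B]$. Applying (6) with $f=\gamma\Delta/B$ in (8), and then (E3), gives
$$D(x)\le z+\eta+g(N(x)).$$
Moreover $\phi(z)=p\phi(\gamma\Delta)(x)\le\gamma\,p\phi(\Delta)(x)$. As the slope of $\phi$ is at most $3$, (9) follows.

At a greedy pair $x=(s,\pi(s))$ we have $D(x)=\Delta(s)+\mathrm{gap}(s)$, where $\mathrm{gap}(s)=V^*(s)-Q^*(x)\ge0$. As the slope of $\phi$ is at least $1/3$, (9) gives
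$$\tfrac13\,\mathrm{gap}(s)\le3\eta+3g(N(x))+\gamma\,p\phi(\Delta)(x)-\phi(\Delta(s)).$$
Take the expected discounted sum of this inequality along $\pi$. The gaps sum to $V^*-V^\pi$, because $(V^*-V^\pi)(s)=\mathrm{gap}(s)+\gamma p(V^*-V^\pi)(x)$. The last two terms telescope to $-\phi(\Delta)\le-\Delta\le h\eta$. Hence $\frac13(V^*-V^\pi)\le4h\eta+3\Gamma$. ∎

### B.3. The Number of Costly Episodes

Call an episode *costly* if $\nu\Gamma\ge\alpha$, or if $\Gamma(S_t)\ge\alpha$ at one of its timesteps. Set
$$U=d\sum_{n\ge0}\Big(g(n)-\frac\alpha{2h}\Big)_+,\qquad J=\Big\lceil\frac{4U}\alpha\Big\rceil,\qquad m_3=J\Big\lceil\log_2\frac5\delta\Big\rceil .$$
The terms of $U$ vanish once $n$ exceeds a polynomial in the parameters. For $n\ge1$ they are at most $\frac{2hb^2}{\alpha n}+B\psi(n)$, because $\frac{2b}{\sqrt n}\le\frac\alpha{2h}+\frac{2hb^2}{\alpha n}$. Summing the harmonic series gives
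$$U=\widetilde{\mathcal O}\big(dh^3/\alpha+d|\mathcal S|h^2\big),$$
so $m_3$ has the order (3).

**Lemma B.3.** *With probability at least $1-\delta/5$, fewer than $m_3$ episodes are costly.*

*Proof.* Charge each play of a pair $x$ the amount $(g(N(x))-\frac\alpha{2h})_+$. No pair occurs twice in an episode, so successive plays of $x$ see the counts $0,1,2,\dots$. The total charge over the whole run is therefore at most $U$.

Consider the first moment at which an episode is seen to be costly. This is just before its initial state is drawn if $\nu\Gamma\ge\alpha$, and otherwise the first $t$ with $\Gamma(S_t)\ge\alpha$. It is a stopping time. The policy and the counts $N$ are fixed within the episode, so the conditional expected charge in the rest of the episode is at least $\alpha-h\cdot\frac\alpha{2h}=\frac\alpha2$.

Hence, given the history up to the end of any episode, the expected number of later costly episodes is at most $2U/\alpha$. By Markov's inequality, $J$ more occur with conditional probability at most $1/2$. Apply this at the start of the run and after the $J$-th, $2J$-th, … costly episode. The probability of at least $iJ$ costly episodes is then at most $2^{-i}$. ∎

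From now on, assume the events of Lemmas B.1 and B.3. Together they have probability at least $1-\delta$.

### B.4. Observe Episodes

Suppose an observe episode starts with $N(y)<m$ for some $y\in\mathcal Y$. We show that it is costly, by applying Lemma B.2 to $r=c\,\mathbf 1\{x=y\}$, for which $V^*=cV_y$. Let $\eta=c\mu/(24h)$.

At a visited pair with count $n$, the inequality $1-e^{-u}\le\sqrt u$, (7) and (E2) give
$$\frac{\beta^{\rm obs}}{\sqrt n}\le\widetilde R\le\frac b{\sqrt n},\qquad 0\le r\le\frac{\beta^{\rm obs}}{2\sqrt n},\qquad |\gamma(\bar P-p)V^*|\le\frac{\beta^{\rm obs}}{2\sqrt n}+\eta .$$
Thus $-\eta\le\xi\le\eta+2b/\sqrt n$, as the lemma requires. Also $r(x)\le g(N(x))$ at every pair, so $V^\pi\le\Gamma$. The lemma yields
$$cV_y\le\frac{c\mu}2+10\,\Gamma .$$
Averaging over $\nu$ and using $\nu V_y\ge\mu$ gives $\nu\Gamma\ge c\mu/20=\alpha$, so the episode is costly.

There are more observe episodes than costly episodes, and counts never decrease. Hence every optimize episode has $N(y)\ge m$ for all $y\in\mathcal Y$.

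### B.5. Optimize Episodes and Sample Complexity

Fix an optimize episode and a visited pair $x$, and take $r=r_\downarrow$. The error $\xi(x)$ is the sum of a monitor term, a transition term and an environment term.

By (E1), any term of the form "estimate minus truth plus bonus" lies between $-\theta$ and $\theta$ plus twice its bonus. The monitor and transition terms have this form, and $N(x^{\rm m})\ge N(x)$. For the environment term there are three cases:

- If $x^{\rm e}$ is not observable, both $\widetilde R$ and $r_\downarrow$ use $-1$, so the term is zero.
- If $x^{\rm e}$ is observable and never hidden, then $N(x^{\rm e})\ge N(x)$. The term has the form above, with bonus at most $\beta^{\rm e}/\sqrt{N(x)}$.
- If $x^{\rm e}$ is sometimes hidden, Section B.4 and (E4) give $N(x^{\rm e})\ge\rho m/2\ge2L/\theta^2$. The term has the form above, with bonus at most $\theta$.

So $-3\theta\le\xi(x)\le5\theta+2b/\sqrt{N(x)}$, and Lemma B.2 with $\eta=5\theta$ gives
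$$V^*_\downarrow-V^\pi_\downarrow\le\frac\varepsilon2+9\Gamma .$$
A mistake at time $t$ therefore forces $\Gamma(S_t)>\varepsilon/18\ge\alpha$, which makes the episode costly.

Every mistake thus lies in one of the $m_3+1$ observe episodes or in one of at most $m_3-1$ costly episodes. Each episode has at most $H$ steps, so there are at most $2Hm_3$ mistakes. ∎

## C. When a Time Limit Interrupts the Task

Suppose instead that the task need not terminate and may contain loops. The agent is reset after $H$ steps, while $V^\pi_\downarrow$ remains the infinite-horizon value of the episode's policy.

No algorithm can then control the last steps of an episode in general. For instance, let $H=1$, and let two actions lead to two absorbing states with monitor rewards $1$ and $-1$. The agent never acts in either state, so it never learns which is better. Our proof does cover the earlier steps.

**Corollary C.1.** *Let $H_0=\lceil h\ln(4hB/\alpha)\rceil=\widetilde{\mathcal O}(h)$ and suppose $H\ge H_0$. Count only mistakes made with at least $H_0$ steps left before the reset. Then Theorem 3.1 holds with $|\mathcal S|^2$ replaced by $|\mathcal S|(|\mathcal S|+H)$ in (3).*

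*Proof.* Only Lemma B.3 used termination. In the definition of a costly episode, admit only timesteps with at least $H_0$ steps left. The steps beyond the reset contribute at most $\gamma^{H_0}hB\le\alpha/4$ to $\Gamma$, so the expected charge in the rest of the episode is at least $\alpha/4$.

The $i$-th play of a pair sees a count of at least $i-H$, and $g\le B$ is non-increasing. The total charge is therefore at most $U+dHB$. The proof now goes through with $J=\lceil8(U+dHB)/\alpha\rceil$. ∎

## D. A Restriction on $\varepsilon$ Is Unavoidable

We prove Proposition 3.3. In both parts, episodes last one step, the environment has one state and the actions $0$ and $1$, and the monitor has one action and zero reward. Both environment rewards are observable, so $r_\downarrow$ is the true reward.

**Proof of (a).** Action $i$ pays $i$. The monitor has one state. It always shows the reward $0$, and shows the reward $1$ with probability $\rho$.

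Consider an optimize episode in which the reward $1$ has not yet been seen. Action $0$ has $\widetilde Q>0$. Action $1$, after $n\ge1$ plays, has
$$\widetilde Q\le-1+\frac{\beta+\beta^{\rm m}}{\sqrt n}.$$
So action $1$ is chosen only while $n<(\beta+\beta^{\rm m})^2$.

Let $n^*=m_3+1+\lceil(\beta+\beta^{\rm m})^2\rceil$. With probability at least $1-\rho n^*$, the first $n^*$ outcomes of action $1$ are all hidden. The agent then plays action $1$ at most $n^*$ times, and every other timestep is a mistake. Under (1), $n^*$ is at most polylogarithmic in $1/\rho$, so $\rho n^*\to0$. ∎

**Proof of (b).** The monitor starts in state ON with probability $1/(4K)$ and in state OFF otherwise. It shows the reward exactly when ON, so $\rho=1$ and $\mu=1/(4K)$. In the Mon-MDP $M_i$, for $i\in\{0,1\}$, action $i$ pays $1$ and the other action pays $-1$.

With probability at least $1/2$, the first $2K$ episodes are all OFF. Given this event, the agent's first $2K$ policies have the same joint law in $M_0$ and $M_1$.

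The losses of any policy in $M_0$ and $M_1$ sum to $2$. So at least $K$ of these policies lose $1$ or more in $M_0$, or at least $K$ do so in $M_1$. One of the two alternatives has conditional probability at least $1/2$. In the corresponding Mon-MDP, the agent makes at least $K$ mistakes with probability at least $1/4$. ∎
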